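# Online Planning with Independent Non-stationary Scenarios: Polylogarithmic Loss Against the Robust Optimum from Two Sample Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online planning over $\Gamma$ periods with bounded $K$-dimensional outcomes. The average outcome must end in a convex set and is scored by a Lipschitz quasi-concave objective. Scenarios are independent, with unknown distributions that may change in every period. For general convex sets, existing sample-based guarantees allow a total constraint violation of order $\sqrt\Gamma$. We show that if some online policy is almost surely feasible, then two sample trajectories and linear optimization oracles suffice for total violation $\tilde O(K^5)$ with high probability. The same algorithm attains, up to $\tilde O(K^5/\Gamma)$ times the Lipschitz constant, every objective value that a fully informed online policy can guarantee almost surely, or with failure probability $\exp(-\tilde\Theta(K^5))$. No Slater condition, null action, smoothness or non-degeneracy is needed. One trajectory is insufficient for this guarantee. Under almost-sure feasibility, we also determine the trade-off between violation and regret against the fluid benchmark, up to factors polynomial in $K$ and $\log\Gamma$.

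*Key words:* online planning; non-stationarity; hard constraints; robust dynamic programming; sample complexity.

## 1. Introduction

Many planning problems end with a requirement on totals. Orders must be covered by supply, service levels must reach contracted values, or workloads must balance. Cheung and Lyu (2025) model such requirements by a convex set $S$ that must contain the average of $\Gamma$ outcome vectors. Their offline-to-online (O2O) framework learns a list of weight vectors from sample trajectories. It then serves each scenario by optimizing a weight drawn from the list. Its objective gap and its distance to $S$ both decay as $\tilde O(\Gamma^{-1/2})$, under arbitrary non-stationarity.

Their standing assumption ensures that some online policy meets the constraint exactly. The guarantee, however, allows the totals to miss it by order $\sqrt\Gamma$. They remove this violation for budget constraints, where a planner can stop consuming. That remedy is unavailable for covering or equality constraints.

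The gap may seem statistically unavoidable, because a few trajectories estimate future totals only to within $\sqrt\Gamma$. We show that it can be closed. A reliably feasible policy must have enough late flexibility to absorb the noise in the scenarios. The estimation error of one trajectory has the same size and directions as that noise, so the same flexibility can absorb it. The task is to locate this flexibility without knowing the feasible policy.

### 1.1. Main Results and Contributions

Throughout, scenarios are independent, outcomes have Euclidean norm at most $1/2$, the constraint applies at the end of the horizon, and linear optimization oracles are available. Guarantees hold with probability $1-\delta$. The notation $\tilde O$ hides logarithms of $K$, $\Gamma$ and $1/\delta$. We use a parameter $m=\tilde O(K^5)$ and call an event *reliably achievable* if some online policy that knows the distributions achieves it with probability at least $1-e^{-12m}$.

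1. **One trajectory reaches a given target** (Theorem 1). If a convex target for the average outcome is reliably achievable, then one trajectory suffices to end within $O(m/\Gamma)$ of it.

2. **Two trajectories match the best reliable guarantee** (Theorem 2). Suppose feasibility is reliably achievable and the objective is quasi-concave and $L$-Lipschitz. Our algorithm ends within $O(m/\Gamma)$ of $S$ and loses $O(Lm/\Gamma)$ against the best objective level that is reliably achievable together with feasibility. This benchmark is at least the value of the fully adaptive robust dynamic program. The algorithm makes $\tilde O(K^4\Gamma)$ oracle calls offline and one per period online.

3. **The regret–violation trade-off** (Theorem 3). Suppose an almost surely feasible policy exists. For $2m\le r\le\sqrt{m\Gamma}$, total violation $O(r)$ is compatible with average regret $O(Lm/r)$ against the fluid benchmark. The order $1/r$ is optimal. For a fixed finite family of polyhedral outcome sets and polyhedral $S$, total violation $O(m)$ is compatible with regret $O(L\sqrt{m/\Gamma})$, with a constant that depends on these polyhedra.

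Proposition 1 shows that the second result needs a second trajectory, a benchmark more reliable than the algorithm, and some power of $K$. Our dependence on $K$ is much worse than that of O2O, so the improvement concerns horizons that are long relative to $K$.

### 1.2. Literature Review

Agrawal and Devanur (2015) treat concave objectives and convex constraints under stationary arrivals, in a framework related to the approachability theory of Blackwell (1956). Cheung and Lyu (2025) is the closest work to ours. We take from it the model, the randomized weight lists, the rounding of weights to a grid, and the search over objective levels. Its general online algorithm ignores past outcomes. Such a rule misses by order $\sqrt\Gamma$ when, for example, late decisions must equal an early random supply.

Ghuge et al. (2025) and Faw et al. (2026) give multiplicative guarantees for non-stationary allocation from one sample per period. The latter cover mixed packing and covering, with errors of the order of the square root of the right-hand sides. Xu et al. (2026) and Feng et al. (2026) obtain polylogarithmic expected regret from one sample, for packing constraints under regularity conditions on the distributions. Their benchmarks are expected values, so their results and Theorem 2 do not imply each other. In online convex optimization with stochastic constraints, Yu et al. (2017) obtain square-root bounds under Slater's condition, and Yu et al. (2026) remove that condition.

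In multistage robust optimization, Ben-Tal et al. (2004) introduce affine decision rules. The scenario approach (Calafiore and Campi 2005, Vayanos et al. 2012, Maggioni et al. 2016) controls the probability $\delta$ of any violation, using at least order $1/\delta$ trajectories. We permit a polylogarithmic violation, use two trajectories, and compete with all adaptive policies. We know of no earlier guarantee of this kind for general convex constraints.

Our offline algorithm uses the barycentric spanners of Awerbuch and Kleinberg (2008). Its determinant-doubling epochs resemble those of Abbasi-Yadkori et al. (2011).

Section 2 gives the model, Section 3 the algorithms and main guarantees, and Section 4 the comparison with the fluid benchmark. All proofs are in the appendix.

## 2. Model

### 2.1. Problem Formulation

Let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^K$, $B$ its closed unit ball, and $d(\cdot,\cdot)$ the induced distance. In period $\gamma\in\{1,\ldots,\Gamma\}$, where $\Gamma\ge2$, the decision maker (DM) observes a scenario $\omega_\gamma\sim\Xi_\gamma$. The DM then chooses $x_\gamma\in\mathcal X(\omega_\gamma)$ and receives the outcome $f(x_\gamma,\omega_\gamma)\in\frac12B$. Outcomes in $[0,1]^K$ take this form after centering and dividing by $\sqrt K$. The scenarios are independent. Write
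$$W=\sum_{\gamma=1}^\Gamma f(x_\gamma,\omega_\gamma),\qquad \bar f=W/\Gamma .$$

The constraint is $\bar f\in S$, where $S$ is closed and convex. The objective $\phi$ is quasi-concave and $L$-Lipschitz on $\frac12B$. The level sets
$$S_v=\{w\in S\cap\tfrac12B:\ \phi(w)\ge v\}$$
are therefore compact and convex.

The DM does not know $\Xi_{1:\Gamma}$. Instead, the DM receives $M$ sample trajectories $\omega^1_{1:\Gamma},\ldots,\omega^M_{1:\Gamma}$. These have the law of $\omega_{1:\Gamma}$ and are independent of it and of each other.

**ASSUMPTION 1 (Oracles).** The set $F(\omega)=\operatorname{conv}\{f(x,\omega):x\in\mathcal X(\omega)\}$ is compact. A deterministic measurable oracle returns $\mathcal O(\theta,\omega)\in\arg\max_{x\in\mathcal X(\omega)}\theta^\top f(x,\omega)$. A second such oracle minimizes a linear function over $S_v$, or reports that $S_v$ is empty.

Assumption 1 is in force throughout. We abbreviate
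$$f[\theta,\omega]=f(\mathcal O(\theta,\omega),\omega),\qquad h(\theta,\omega)=\theta^\top f[\theta,\omega].$$
For a compact convex set $G$, let $h_G(\theta)=\max_{y\in G}\theta^\top y$.

### 2.2. The Reliable Benchmark

A *policy* is a possibly randomized non-anticipatory decision rule. It may depend on $\Xi_{1:\Gamma}$ and use unlimited computation. Define
$$\mathrm{opt}_\rho=\sup\{v:\ \text{some policy has }\Pr(\bar f\in S_v)\ge1-\rho\}.$$
This is the value of a chance-constrained dynamic program, and it is nondecreasing in $\rho$. The robust optimum $\mathrm{opt}_0$ is at least the worst-case value of any policy that is feasible on given uncertainty sets containing the scenarios almost surely.

A sample-based algorithm is *$R$-accurate at $(\delta,\rho)$* if, for every $\Xi_{1:\Gamma}$ with $\mathrm{opt}_\rho>-\infty$, with probability at least $1-\delta$,
$$d(\bar f,S)\le R/\Gamma\qquad\text{and}\qquad \phi(\bar f)\ge \mathrm{opt}_\rho-LR/\Gamma. \tag{1}$$
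The probability is over the samples, the online scenarios and the algorithm's randomness. We first record what cannot be achieved.

**PROPOSITION 1.** *Let $\Gamma$ be even. In each case below, there is a planning problem on which every $R$-accurate algorithm obeys the stated bound.*

*(a) If $M=1$, $K=2$ and $(\delta,\rho)=(1/10,0)$, then $R=\Omega(\sqrt\Gamma)$.*

*(b) If $K=2$, and $M$ and $\rho=\delta\in(0,1)$ are fixed, then $R=\Omega(\sqrt\Gamma)$.*

*(c) If $K\ge64M$, $\Gamma=2K$ and $(\delta,\rho)=(1/10,0)$, then $R\ge\sqrt{K/M}/8$.*

## 3. The Algorithm Framework

Fix $\delta\in(0,1)$. Let $\Theta$ consist of the points of the lattice $(2\Gamma\sqrt K)^{-1}\mathbb Z^K$ with norm at most $5\Gamma\sqrt K$. Let $\operatorname{round}(\theta)$ be a nearest lattice point to $\theta$, so that $\|\theta-\operatorname{round}(\theta)\|\le1/(4\Gamma)$. Set
$$N=K\big(\lceil K\log_2(2\Gamma)\rceil+1\big),\qquad \ell=2\ln\frac{24N\Gamma^2|\Theta|^2(6\Gamma)^K}{\delta},\qquad m=\lceil 5\cdot10^4\,\ell N^2\rceil. \tag{2}$$
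Thus $m=O\big(K^4\log^2\Gamma\,[K\log(K\Gamma)+\log(1/\delta)]\big)$. We have not optimized constants.

We first show how to steer $W$ to a nonempty compact convex target $G\subseteq\frac32\Gamma B$, given linear optimization over $G$. Our targets have the form $\Gamma C+rB$, with $C\subseteq\frac12B$ and a tolerance $r$. We assume $r\le\Gamma$. Otherwise, the stated bounds on distance and objective loss hold for any decisions, because $\frac12B$ has diameter one.

### 3.1. The Two-Branch Margin

Let $\omega'_{1:\Gamma}$ be an independent copy of $\omega_{1:\Gamma}$. For $t\in\{1,\ldots,\Gamma\}$ and $\alpha,\beta\in\mathbb R^K$, define
$$Z=\sum_{\gamma\le t}h(\alpha+\beta,\omega_\gamma)+\sum_{\gamma>t}\big[h(\alpha,\omega_\gamma)+h(\beta,\omega'_\gamma)\big]+h_G(-\alpha)+h_G(-\beta). \tag{3}$$
This is the dual function for reaching $G$ on two futures that share their first $t$ periods. Write
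$$D=\mathbb E Z,\qquad V=\operatorname{Var}Z,\qquad s=\|\alpha\|+\|\beta\|.$$

**DEFINITION 1.** The target $G$ *has margin $m$* if $D\ge\sqrt{mV}+ms$ for all $t,\alpha,\beta$.

Enlarging $G$ preserves its margin. Replacing $G$ by $G+rB$ adds $rs$ to $D$ and leaves $V$ unchanged.

**PROPOSITION 2.** *If $T$ is compact and convex and some policy has $\Pr(W\in T)\ge1-e^{-12m}$, then $T+200mB$ has margin $m$.*

Theorem 1 below is an approximate converse. Hence an inequality with a single branching time characterizes reliable reachability, up to factors polynomial in $K$ and $\log\Gamma$ in the failure exponent and a correspondingly small enlargement of the target.

### 3.2. The Offline Algorithm

The offline algorithm uses only the first trajectory. For a distribution $\mu$ on $\Theta$, put
$$\hat f_\gamma(\mu)=\mathbb E_{\vartheta\sim\mu}f[\vartheta,\omega^1_\gamma].$$
Given a time $t$, distributions $\mu^0,\mu^+,\mu^-$ on $\Theta$, and points $y^+,y^-\in G$, define $g$ and $z$ by
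$$\sum_{\gamma\le t}\hat f_\gamma(\mu^0)+\sum_{\gamma>t}\hat f_\gamma(\mu^\pm)-y^\pm=g\pm z. \tag{4}$$
Both vectors have norm at most $2\Gamma$. If $\|g\|\le1$, we call these data a *fork* with *time* $t$ and *reach* $z$.

On the sample, the even mixture of the two branches of a fork nearly hits $G$. By changing the mixture after period $t$, the DM can cancel any error $\xi z$ with $|\xi|\le1$. Algorithm 1 searches for a fork whose reach is large in a given direction.

**Algorithm 1** $\mathrm{FORK}(t,u)$, for $\|u\|\le1$.

1. Run the central-cut ellipsoid method from the ball $3\Gamma\sqrt K B$ for $\lceil2K(K+1)\ln(7\Gamma^2\sqrt K)\rceil$ steps. If the center $\theta_i$ lies outside this ball, make a cut that keeps the ball. Otherwise:
   - Let $\mu_i^0,\mu_i^\pm$ be the point masses at $\operatorname{round}(\theta_i)$ and $\operatorname{round}(\theta_i\pm u)$. Let $y_i^\pm$ minimize $(\theta_i\pm u)^\top y$ over $G$. Compute $g_i,z_i$ from (4).
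   - If $\theta_i^\top g_i+u^\top z_i\le3$, **return** NONE.
   - Record step $i$. If $g_i=0$, go to Line 2. Otherwise keep the half-space $g_i^\top(\theta-\theta_i)\le0$.
2. By linear programming, find a probability vector $q$ on the recorded steps that maximizes $u^\top\sum_iq_iz_i-2\Gamma\|\sum_iq_ig_i\|_1$.
3. **Return** the $q$-mixture of the recorded data.

Algorithm 2 moves backward in time. It stores $K$ forks whose reaches form a basis, and it starts a new epoch when a fork is found that doubles the determinant.

**Algorithm 2** Offline algorithm for a target $G$.

1. Set $b=\Gamma$. Fill slots $k=1,\ldots,K$ with the unit vectors $z_k=e_k$ as placeholders.
2. **While** $b\ge1$:
   - Let $u_1,\ldots,u_K$ be the dual basis, so that $u_k^\top z_l=\mathbf 1\{k=l\}$. Call a period $t$ *closed* if $\mathrm{FORK}(t,u_k/\max\{1,\|u_k\|\})$ returns NONE for every $k$.
   - If $b$ is not closed, choose a $k$ for which a fork is returned. Store that fork in slot $k$ and replace $z_k$ by its reach.
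   - Otherwise, find by bisection a closed $a\le b$ such that $a=1$ or $a-1$ is not closed. Record the epoch $\{a,\ldots,b\}$ with the current slots and dual basis. Set $b=a-1$.
3. If a recorded slot holds a placeholder, report failure. Otherwise **output** the epochs $I_1,\ldots,I_J$ in chronological order, with their slots and dual bases.

The bisection needs no monotonicity. It treats $0$ as not closed and maintains one endpoint of each kind.

### 3.3. The Online Algorithm

Denote the data in slot $k$ of epoch $j$ by $t_{jk},\mu^0_{jk},\mu^\pm_{jk},y^\pm_{jk},g_{jk},z_{jk}$, and the dual vector by $u_{jk}$. For coefficients $\xi_{jk}\in[-1,1]$, define
$$p^\xi_\gamma=\frac1{KJ}\sum_{j,k}
\begin{cases}\mu^0_{jk},&\gamma\le t_{jk},\\[2pt]
\frac{1+\xi_{jk}}2\mu^+_{jk}+\frac{1-\xi_{jk}}2\mu^-_{jk},&\gamma>t_{jk}.\end{cases} \tag{5}$$

By construction, $t_{jk}$ is the last period of epoch $j$ or of a later epoch. Thus $p^\xi_\gamma$ is constant within each epoch, and it involves only coefficients of earlier epochs. Let $p_j$ be its value on $I_j$ when $\xi=0$. Then
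$$p^\xi_\gamma\le2p_j\qquad\text{for }\gamma\in I_j. \tag{6}$$

**Algorithm 3** Online algorithm. For $j=1,\ldots,J$:

1. In each period $\gamma\in I_j$, independently draw $\vartheta_\gamma\sim p^\xi_\gamma$ and choose $x_\gamma=\mathcal O(\vartheta_\gamma,\omega_\gamma)$.
2. At the end of the epoch, compute its error $\Delta_j=\sum_{\gamma\in I_j}\big[f(x_\gamma,\omega_\gamma)-\hat f_\gamma(p^\xi_\gamma)\big]$.
3. For each $k$, set $\xi_{jk}=-KJ\,u_{jk}^\top\Delta_j$, clipped to $[-1,1]$.

The sample outcomes in Line 2 were computed offline, so each period needs one oracle call.

**THEOREM 1.** *Let $M=1$. If $G\subseteq\frac32\Gamma B$ has margin $m$, then Algorithms 2 and 3 achieve $d(W,G)\le1$ with probability at least $1-\delta$.*

*In particular, let $C\subseteq\frac12B$ be a given compact convex set with a linear optimization oracle. If some policy has $\Pr(\bar f\in C)\ge1-e^{-12m}$, then the choice $G=\Gamma C+200mB$ gives $d(\bar f,C)\le(200m+1)/\Gamma$ with probability at least $1-\delta$.*

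### 3.4. The General Problem

To optimize $\phi$, the DM must decide which level is safe to aim for. One trajectory cannot distinguish a deterministic pattern from noise, but two can. Define
$$\hat Q_{jk}=\sum_{\gamma\in I_j}\mathbb E_{\vartheta,\vartheta'\sim p_j}\Big(u_{jk}^\top\big(f[\vartheta,\omega^1_\gamma]-f[\vartheta',\omega^2_\gamma]\big)\Big)^2,$$
where $\vartheta$ and $\vartheta'$ are independent. A target is *accepted* if Algorithm 2 does not fail and
$$\hat Q_{jk}+2\ell\|u_{jk}\|^2\le\frac1{25\ell N^2}\qquad\text{for all }j,k. \tag{7}$$
An empty target is rejected.

**Algorithm 4** General algorithm with tolerance $r$.

1. For $i=0,\ldots,\Gamma$, let $v_i=\phi(0)+L(i/\Gamma-1/2)$ and $G_i=\Gamma S_{v_i}+rB$.
2. If $G_0$ is rejected, act arbitrarily and skip Line 3. Otherwise find by bisection an accepted $G_i$ such that $i=\Gamma$ or $G_{i+1}$ is rejected.
3. Announce $\hat v=v_i$, and run Algorithm 3 with the plan for $G_i$.

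**THEOREM 2.** *Let $M=2$ and $\rho=e^{-12m}$, and suppose $\mathrm{opt}_\rho>-\infty$. With probability at least $1-\delta$, Algorithm 4 with $r=200m$ achieves*
$$d(\bar f,S)\le\frac{200m+1}{\Gamma},\qquad \phi(\bar f)\ge\mathrm{opt}_\rho-L\,\frac{200m+2}{\Gamma}.$$
*The same bounds hold with $\mathrm{opt}_0$ in place of $\mathrm{opt}_\rho$. The algorithm makes $\tilde O(K^4\Gamma)$ oracle calls offline and one per period online.*

The announcement is valid even without a feasibility assumption. The proof shows that, for any distributions, the probability of announcing $\hat v$ and then ending more than $(r+1)/\Gamma$ from $S_{\hat v}$ is at most $\delta$.

## 4. Regret Against the Fluid Benchmark

Let $\mathrm{UB}$ be the maximum of $\phi(w)$ over all $w\in S$ of the form $w=\frac1\Gamma\sum_\gamma\mathbb E\,y_\gamma(\omega_\gamma)$, where $y_\gamma(\omega)\in F(\omega)$ is measurable. This is the fluid benchmark of Cheung and Lyu (2025). For concave $\phi$, it bounds the expected objective of every feasible policy. Set
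$$\mathrm{Reg}_1=\mathrm{UB}-\phi(\bar f),\qquad \mathrm{Reg}_2=d(\bar f,S).$$

**ASSUMPTION 2 (Feasibility).** Some policy has $\bar f\in S$ almost surely. The DM need not know it.

**THEOREM 3.** *(a) Let $M=2$ and $r\ge2m$. Under Assumption 2, with probability at least $1-\delta$, Algorithm 4 achieves*
$$\mathrm{Reg}_1\le L\Big(\frac{2m}r+\frac{r+2}\Gamma\Big),\qquad\mathrm{Reg}_2\le\frac{r+1}\Gamma .$$

*(b) Suppose in addition that $S$ is a polyhedron and that every $F(\omega)$ is one of the polytopes $F_1,\ldots,F_A$. There is a constant $H$, depending only on $S,F_1,\ldots,F_A$, such that with $r=2m$ and probability at least $1-\delta$,*
$$\mathrm{Reg}_1\le L\Big(H\sqrt{\frac m\Gamma}+\frac{2m+2}\Gamma\Big),\qquad\mathrm{Reg}_2\le\frac{2m+1}\Gamma .$$

*(c) Let $\Gamma$ be even, and let $r\ge1$ be an integer with $(32r)^2\le\Gamma/2$. There is an instance with $K=2$, $L=1$ and linear $\phi$ that satisfies Assumption 2 and has the following property. Under every policy, with probability at least $1/5$, either $\mathrm{Reg}_2>r/\Gamma$ or $\mathrm{Reg}_1\ge1/(2048r)$.*

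For fixed $K$, the rates of O2O thus form one end of the high-probability frontier $\mathrm{Reg}_1\cdot\mathrm{Reg}_2=\tilde\Theta(1/\Gamma)$. At the other end, any fixed regret $\epsilon>0$ requires only $\tilde O(L/\epsilon)$ total violation once $\Gamma$ is large.

## 5. Concluding Remarks

With independent scenarios, a terminal convex requirement that a fully informed dynamic program meets very reliably can be met almost exactly from two trajectories. We have not determined the best power of $K$, or the smallest ratio between $\log(1/\rho)$ and $\log(1/\delta)$. Our proof also does not cover correlated scenarios or constraints on the running total in every period.

## Appendix. Proofs

Appendices A.1 and A.2 prove the two propositions. Appendix A.3 contains the analysis of the offline and online algorithms, which Appendices A.4 and A.5 then apply.

We use three standard results. In the first two, $\Sigma$ is a sum of independent variables, each lying in an interval of length $s$, and $\sigma^2=\operatorname{Var}\Sigma$.

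- *Bernstein's inequality* (Boucheron et al. 2013). We have $\Pr(|\Sigma-\mathbb E\Sigma|>\sqrt\ell\,\sigma+\ell s/3)\le2e^{-\ell/2}$.
- *The Berry–Esseen theorem* (Shevtsova 2010). If $\sigma>0$, the distribution function of $(\Sigma-\mathbb E\Sigma)/\sigma$ is uniformly within $s/\sigma$ of the standard normal distribution function $\Phi$. Note that $\Phi(-1/2)>0.3$.
- *Hoffman's bound* (Hoffman 1952). For each matrix $P$ there is a constant $H_P$ such that $d(y,\{y':Py'\le b\})\le H_P\|(Py-b)^+\|$ for all $y$ and $b$ for which this polyhedron is nonempty.

### A.1. Proof of Proposition 1

For (a) and (b), let $\Gamma=2n$. In each of the first $n$ periods, the DM accepts an order, with outcome $(1/2,0)$, or rejects it, with outcome $0$. Each later period has the forced outcome $(0,\zeta_\gamma/2)$, where $\zeta_\gamma\in\{0,1\}$ is the supply. Take $S=\{w:w_1\le w_2\}$ and $\phi(w)=w_1$.

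Let $X$ be the number of accepted orders and $Y$ the total supply. Rejecting every order is always feasible. The value of $X$ depends only on the samples and the algorithm's randomness, and (1) implies
$$2\Gamma\,\mathrm{opt}_\rho-2R\le X\le Y+3R .$$

**Part (a).** Let $\hat Y$ be the total supply in the sample. If the supplies are deterministic, then $2\Gamma\,\mathrm{opt}_0=\hat Y$. Every binary string is such an instance. Hence, for every possible sample, $X\ge\hat Y-2R$ with probability at least $0.9$.

Now let the supplies be fair coins. Then also $\Pr(X\le Y+3R)\ge0.9$, so $\Pr(\hat Y-Y\le5R)\ge0.8$. The central limit theorem gives $R=\Omega(\sqrt n)$.

**Part (b).** Under $P_0$ and $P_1$, let the supplies be i.i.d. with means $1/2$ and $1/2+n^{-1/2}$, respectively. Let $q$ be the largest integer with $P_1(Y\ge q)\ge1-\delta$. Under $P_1$ we have $2\Gamma\,\mathrm{opt}_\delta\ge q$. The event $E=\{X\ge q-2R\}$ is independent of $Y$, so
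$$1-\delta\le P_1(E)\,P_1(Y\ge q-5R).$$

Suppose $R=o(\sqrt n)$ along a subsequence. The last factor then tends to $1-\delta$, so $P_1(E)\to1$. The likelihood ratio $dP_0/dP_1$ of the samples has second moment $(1+O(1/n))^{Mn}=O(1)$ under $P_1$. By Cauchy–Schwarz, $P_0(E)\to1$.

The success probability under $P_0$ is therefore at most $P_0(Y\ge q-5R)+o(1)$. This tends to $\Phi(\Phi^{-1}(1-\delta)-2)<1-\delta$, a contradiction.

**Part (c).** In period $k\le K$, the outcome is $x_ke_k/2$ for a chosen $x_k\in\{0,1\}$. In period $K+k$, it is $x'_ke_k/2$. With probability $1/(2M)$, the scenario forces $x'_k$ to equal a fixed hidden bit $\chi_k$. Otherwise the DM chooses $x'_k\in\{0,1\}$. The constraint is $x_k+x'_k=1$ for all $k$, and $\phi=0$. A policy that starts with $x_k=1-\chi_k$ can always satisfy it.

Draw the bits independently and uniformly. Each bit is absent from all samples independently, with probability at least $1/2$. Condition on the samples and the first $K$ decisions. Each coordinate with an unseen bit is then forced to be wrong independently, with probability $1/(4M)$.

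The number of wrong coordinates thus dominates a $\mathrm{Binomial}(K,1/(8M))$ variable, whose mean is at least $8$. By Chebyshev's inequality, it is at least $K/(16M)$ with probability at least $1/2$. The same holds for some fixed choice of bits. Each wrong coordinate of $W$ is off by $1/2$, which gives the claim. ■

### A.2. Proof of Proposition 2

Fix $t,\alpha,\beta$ with $s>0$, and define $Z,D,V$ for the target $T$. The case $s=0$ is trivial.

**Step 1: $Z$ is rarely negative.** Run the policy, with the same internal randomness, on $\omega_{1:\Gamma}$ and on $(\omega_{1:t},\omega'_{t+1:\Gamma})$. The two runs share their total $W_0$ over the first $t$ periods. Let $W_1,W_2$ be their remaining totals. By the definition of $h$,
$$Z\ge\big[\alpha^\top(W_0+W_1)+h_T(-\alpha)\big]+\big[\beta^\top(W_0+W_2)+h_T(-\beta)\big]. \tag{8}$$
If both runs end in $T$, both brackets are nonnegative. Hence
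$$\Pr(Z<0)\le2e^{-12m}<4^{-8m}.$$

**Step 2: The mean dominates the fluctuations.** Apart from a constant, $Z$ is a sum of independent terms, each lying in an interval of length $s$.

Suppose first that $V\ge6400ms^2$. Each term has variance at most $V/(16m)$. We can therefore split the terms greedily into $8m$ groups, each with variance at least $V/(16m)\ge400s^2$. By Berry–Esseen, each group falls at least half a standard deviation below its mean with probability more than $1/4$. The groups are independent, so with probability more than $4^{-8m}$,
$$Z\le D-4m\sqrt{V/(16m)}=D-\sqrt{mV}.$$
Step 1 now forces $D\ge\sqrt{mV}$.

Suppose instead that $V<6400ms^2$. Since $\Pr(Z\ge0)>1/2$, Chebyshev's inequality gives $D\ge-\sqrt{2V}\ge-114ms$. Also $\sqrt{mV}\le80ms$.

In both cases $D+200ms\ge\sqrt{mV}+ms$, as required. ■

### A.3. Proof of Theorem 1

We first establish three lemmas. Let $\hat D_t(\alpha,\beta)$ denote (3) with $\omega^1_\gamma$ in place of both $\omega_\gamma$ and $\omega'_\gamma$.

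**LEMMA 1.** *If $\mathrm{FORK}(t,u)$ returns NONE, there are $\alpha,\beta$ with $\alpha-\beta=2u$ and $\hat D_t(\alpha,\beta)\le7$. Otherwise it returns a fork with time $t$ and $u^\top z\ge2$.*

PROOF. Any two outcomes are within distance one, so
$$\theta^\top f[\operatorname{round}(\theta),\omega]\ge h(\theta,\omega)-\frac1{4\Gamma}.$$
With $\alpha=\theta_i+u$ and $\beta=\theta_i-u$, this gives
$$\hat D_t(\alpha,\beta)\le\alpha^\top(g_i+z_i)+\beta^\top(g_i-z_i)+\tfrac12=2(\theta_i^\top g_i+u^\top z_i)+\tfrac12 .$$
The first claim follows.

Now suppose NONE is not returned, and put $A_i(\theta)=\theta^\top g_i+u^\top z_i$ for each recorded step. We claim that every $\theta^\circ\in[-2\Gamma,2\Gamma]^K$ has $A_i(\theta^\circ)\ge2$ for some recorded $i$. This is clear if some $g_i=0$.

Otherwise, suppose the claim fails at $\theta^\circ$. Each $A_i$ is $2\Gamma$-Lipschitz, so $A_i<3<A_i(\theta_i)$ on the ball of radius $1/(2\Gamma)$ around $\theta^\circ$. This ball lies in the initial ellipsoid and survives every cut. However, each step multiplies the volume by at most $e^{-1/(2K+2)}$ (Grötschel et al. 1988). The final ellipsoid is thus too small to contain the ball, which proves the claim.

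By the minimax theorem, the program in Line 2 has value at least $2$. The returned mixture satisfies (4) by linearity, and its points $y^\pm$ lie in $G$ by convexity. Finally,
$$2+2\Gamma\|g\|_1\le u^\top z\le2\Gamma,$$
so $\|g\|\le1$ and $u^\top z\ge2$. ■

**LEMMA 2.** *Algorithm 2 makes at most $K\log_2(2\Gamma)$ replacements, and $KJ\le N$.*

PROOF. Replacing $z_k$ by $z$ multiplies $\det(z_1,\ldots,z_K)$ by $u_k^\top z$, which is at least $2$ by Lemma 1. The determinant starts at $1$ and never exceeds $(2\Gamma)^K$. At least one replacement occurs between any two recorded epochs. ■

For the analysis, introduce a second trajectory $\omega^2$ even when $M=1$. Define the reduced cost
$$c(\alpha,\vartheta,\omega)=h(\alpha,\omega)-\alpha^\top f[\vartheta,\omega]\in[0,\|\alpha\|].$$
For a unit vector $\alpha$ and $\vartheta,\vartheta'\in\Theta$, consider the six quantities
$$\begin{gathered}
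h(\alpha,\omega^1_\gamma),\qquad \alpha^\top f[\vartheta,\omega^1_\gamma],\qquad c(\alpha,\vartheta,\omega^1_\gamma),\qquad c(\alpha,\vartheta,\omega^2_\gamma),\\
\big(h(\alpha,\omega^1_\gamma)-h(\alpha,\omega^2_\gamma)\big)^2,\qquad\big(\alpha^\top(f[\vartheta,\omega^1_\gamma]-f[\vartheta',\omega^2_\gamma])\big)^2 .
\end{gathered}$$

**LEMMA 3.** *There is an event $\mathcal E$, determined by the samples and of probability at least $1-\delta/2$, on which the following holds for all $\alpha,\vartheta,\vartheta'$ and all intervals of periods. The sum $\Sigma$ of any one of the six quantities over the interval satisfies*
$$|\Sigma-\mathbb E\Sigma|\le\sqrt{\ell\operatorname{Var}\Sigma}+\ell. \tag{9}$$
*For each of the last four quantities, also*
$$\Sigma\le\tfrac32(\mathbb E\Sigma+\ell),\qquad\mathbb E\Sigma\le2\Sigma+3\ell. \tag{10}$$

PROOF. Each quantity lies in an interval of length one and is $2$-Lipschitz in $\alpha$. Take a $1/(2\Gamma)$-net of the unit sphere with at most $(6\Gamma)^K$ points. Apply Bernstein's inequality to every net point, pair of weights, interval and quantity. The total failure probability is at most
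$$12\Gamma^2|\Theta|^2(6\Gamma)^Ke^{-\ell/2}\le\delta/2.$$

Moving $\alpha$ to the net changes $\Sigma$ by at most one for every realization. It therefore changes the mean and the standard deviation by at most one. This gives (9), since $\sqrt\ell+\ell/3+2\le\ell$ for $\ell\ge9$.

The last four quantities lie in $[0,1]$, so $\operatorname{Var}\Sigma\le\mathbb E\Sigma$. Then (10) follows from $\sqrt{\ell\,\mathbb E\Sigma}\le(\mathbb E\Sigma+\ell)/2$. ■

By homogeneity, these bounds extend to every $\alpha$. The additive terms in $\ell$ are multiplied by $\|\alpha\|$ for the first four quantities and by $\|\alpha\|^2$ for the last two. The event $\mathcal E$ does not depend on $G$, and the bounds apply to parameters chosen from the data. Means and variances always refer to fresh scenarios, with those parameters held fixed.

We now prove two claims.

- **(I)** On $\mathcal E$, every target with margin $m$ is accepted.
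- **(II)** Fix samples in $\mathcal E$ and an accepted target $G$. Then Algorithm 3 achieves $d(W,G)\le1$ with conditional probability at least $1-\delta/2$.

**Step 1: Proving (I).** Fix an epoch $I_j=\{a,\ldots,b\}$ and a slot $k$. Write $u=u_{jk}$ and $\tilde u=u/\max\{1,\|u\|\}$. Since $a$ is closed, Lemma 1 gives $\alpha,\beta$ with $\alpha-\beta=2\tilde u$ and $\hat D:=\hat D_a(\alpha,\beta)\le7$. Let $D,V,s$ correspond to $(a,\alpha,\beta)$.

Apply (9) to each of the three sums in $\hat D$. The margin and $m\ge12\ell$ give
$$D-\hat D\le\sqrt{3\ell V}+2\ell s\le D/2 .$$
Hence $D\le14$. Using the margin again,
$$V\le196/m,\qquad s\le14/m,\qquad\|\tilde u\|\le7/m. \tag{11}$$
In particular, $u=\tilde u$ and $\|u\|<1$. A placeholder in slot $k$ would require $u^\top e_k=1$. So no recorded slot holds a placeholder, and Algorithm 2 does not fail.

Next we bound the reduced costs of the plan. For $i=1,2$, put
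$$C^i=\sum_{\gamma=a+1}^b\mathbb E_{\vartheta\sim p_j}\big[c(\alpha,\vartheta,\omega^i_\gamma)+c(\beta,\vartheta,\omega^i_\gamma)\big].$$
Averaging (4) over both branches of all $KJ$ recorded forks gives
$$\sum_{\gamma=1}^\Gamma\hat f_\gamma(p^0_\gamma)=y+g,\qquad y\in G,\quad\|g\|\le1 .$$
In $\hat D$, write each term $h(\cdot,\omega^1_\gamma)$ as a linear function of $\hat f_\gamma(p^0_\gamma)$ plus a mean reduced cost. Dropping the reduced costs outside $\{a+1,\ldots,b\}$, we obtain
$$\hat D\ge C^1+(\alpha+\beta)^\top(y+g)+h_G(-\alpha)+h_G(-\beta)\ge C^1-s .$$
Thus $C^1\le8$. For fixed $\vartheta$, the reduced costs have the same mean on the two trajectories. Applying both parts of (10) and averaging over $\vartheta$ gives
$$C^2\le3C^1+6\ell s\le31.$$

Finally we bound $\hat Q_{jk}$. Since $2u=\alpha-\beta$,
$$\begin{aligned}
2u^\top\big(f[\vartheta,\omega^1_\gamma]-f[\vartheta',\omega^2_\gamma]\big)={}&\big[h(\alpha,\omega^1_\gamma)-h(\alpha,\omega^2_\gamma)\big]-\big[h(\beta,\omega^1_\gamma)-h(\beta,\omega^2_\gamma)\big]\\
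&-c(\alpha,\vartheta,\omega^1_\gamma)+c(\beta,\vartheta,\omega^1_\gamma)+c(\alpha,\vartheta',\omega^2_\gamma)-c(\beta,\vartheta',\omega^2_\gamma).
\end{aligned}$$
The square of the right side is at most six times the sum of the squares of its six terms. Sum over $a<\gamma\le b$ and average over $\vartheta,\vartheta'$. By (10), the squares of the two bracketed terms total at most $3V+\frac32\ell s^2$. Since $c^2\le sc$, the other four total at most $s(C^1+C^2)\le39s$.

Period $a$ contributes at most $\|u\|^2$ to $\hat Q_{jk}$. By (11) and (2),
$$\hat Q_{jk}+2\ell\|u\|^2\le\tfrac32\big(3V+\tfrac32\ell s^2+39s\big)+3\ell\|u\|^2\le\frac{2000}m\le\frac1{25\ell N^2}.$$
This is (7), so (I) holds.

**Step 2: Proving (II).** Fix $j,k$, write $u=u_{jk}$, and let
$$Q=\sum_{\gamma\in I_j}\operatorname{Var}_{\vartheta\sim p_j,\ \omega\sim\Xi_\gamma}\big(u^\top f[\vartheta,\omega]\big).$$
Evaluated on fresh trajectories, the expression defining $\hat Q_{jk}$ has mean $2Q$. Averaging (10) over $\vartheta,\vartheta'$ therefore gives $2Q\le2\hat Q_{jk}+3\ell\|u\|^2$. Together with (7), this yields
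$$Q\le\frac1{25\ell N^2},\qquad\|u\|\le\frac1{5\sqrt2\,\ell N}. \tag{12}$$

Condition on the online history before epoch $j$. This fixes the distribution $p\le2p_j$ used in the epoch. Let $\nu_\gamma=\mathbb E_{\vartheta\sim p,\,\omega\sim\Xi_\gamma}f[\vartheta,\omega]$, and write
$$u^\top\Delta_j=\underbrace{\sum_{\gamma\in I_j}u^\top\big(f(x_\gamma,\omega_\gamma)-\nu_\gamma\big)}_{(\dagger)}+\underbrace{\sum_{\gamma\in I_j}u^\top\big(\nu_\gamma-\hat f_\gamma(p)\big)}_{(\ddagger)} .$$

*Bounding $(\dagger)$.* Its terms are independent and centered. For any real variable $X$ depending on $(\vartheta,\omega)$, (6) gives
$$\operatorname{Var}_pX\le\mathbb E_p(X-\mathbb E_{p_j}X)^2\le2\operatorname{Var}_{p_j}X.$$
So $(\dagger)$ has variance at most $2Q$. By Bernstein's inequality, $|(\dagger)|\le\sqrt{2\ell Q}+\ell\|u\|$, except with probability at most $2e^{-\ell/2}\le\delta/(2N)$.

*Bounding $(\ddagger)$.* Let $Q(\vartheta)=\sum_{\gamma\in I_j}\operatorname{Var}_{\omega\sim\Xi_\gamma}(u^\top f[\vartheta,\omega])$. By (6) and the law of total variance, $\mathbb E_pQ(\vartheta)\le2Q$. Apply (9) for each $\vartheta$ and then Jensen's inequality. This gives $|(\ddagger)|\le\sqrt{2\ell Q}+\ell\|u\|$.

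Take a union bound over the at most $N$ pairs $(j,k)$. By (12), with probability at least $1-\delta/2$,
$$|u_{jk}^\top\Delta_j|\le\frac{3\sqrt2}{5N}<\frac1{KJ}\qquad\text{for all }j,k .$$
No coefficient is then clipped. Since $(u_{jk})_k$ is the dual basis of $(z_{jk})_k$,
$$\frac1{KJ}\sum_k\xi_{jk}z_{jk}=-\Delta_j. \tag{13}$$

On the other hand, (4), (5) and the definition of $\Delta_j$ give
$$W=\frac1{KJ}\sum_{j,k}\Big[\frac{1+\xi_{jk}}2y^+_{jk}+\frac{1-\xi_{jk}}2y^-_{jk}+g_{jk}+\xi_{jk}z_{jk}\Big]+\sum_j\Delta_j .$$
By (13), the errors cancel the terms in $z_{jk}$. What remains is a point of $G$ plus a vector of norm at most one. This proves (II).

Algorithms 2 and 3 never read $\omega^2$. Hence (I), (II) and $\Pr(\mathcal E)\ge1-\delta/2$ prove the first assertion of the theorem. The second follows from Proposition 2. ■

### A.4. Proof of Theorem 2

We first prove a statement for any tolerance $r\le\Gamma$. Suppose
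$$v^\circ=\sup\{v:\ S_v\ne\emptyset\text{ and }\Gamma S_v+rB\text{ has margin }m\}>-\infty .$$
Then, with probability at least $1-\delta$, Algorithm 4 achieves
$$d(\bar f,S)\le\frac{r+1}\Gamma,\qquad\phi(\bar f)\ge v^\circ-L\,\frac{r+2}\Gamma. \tag{14}$$

On $\frac12B$ we have $v_0\le\phi\le v_\Gamma$. Thus $G_0$ contains every target $\Gamma S_v+rB$, and it has margin $m$. So does every $G_i$ with $v_i<v^\circ$. By (I), all of these targets are accepted on $\mathcal E$. The bisection therefore returns $\hat v\ge v^\circ-L/\Gamma$.

The selected target depends only on the samples. By (II), we have $d(\bar f,S_{\hat v})\le(r+1)/\Gamma$ with conditional probability at least $1-\delta/2$. This step uses only that the target was accepted, which also justifies the remark after the theorem. The Lipschitz property now gives (14).

For $r=200m$, Proposition 2 applies to $T=\Gamma S_v$ for every $v<\mathrm{opt}_\rho$. Hence $v^\circ\ge\mathrm{opt}_\rho\ge\mathrm{opt}_0$, and the bounds follow.

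It remains to count oracle calls. By Lemma 2, Algorithm 2 calls FORK $O(N\log\Gamma)=\tilde O(K^2)$ times. Each call takes $\tilde O(K^2)$ steps of $O(\Gamma)$ oracle calls. There are $\tilde O(K)$ distinct stored forks, so each $p_j$ is supported on $\tilde O(K^3)$ weights. The test (7) thus costs $\tilde O(K^3\Gamma)$ calls. Algorithm 4 examines $O(\log\Gamma)$ targets, for a total of $\tilde O(K^4\Gamma)$. ■

### A.5. Proof of Theorem 3

Let $w^*$ attain $\mathrm{UB}$. For (a) and (b), we bound $v^\circ$ from below and apply (14). Fix $t,\alpha,\beta$ with $s>0$. Let $X_1,X_2,\ldots$ be the at most $2\Gamma$ independent random terms in (3). Write $Z^T$ and $D^T$ to display the target.

**Part (a).** Let $T=\Gamma S_{v_0}$. By Assumption 2 and (8), $Z^T\ge0$ almost surely. Essential infima add over independent terms, so
$$D^T\ge\sum_i\mathbb E\,(X_i-\operatorname{ess\,inf}X_i)\ge\frac1s\sum_i\mathbb E\,(X_i-\operatorname{ess\,inf}X_i)^2\ge\frac Vs .$$
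Also $D^{\{\Gamma w^*\}}\ge0$, because $h(\theta,\omega)\ge\theta^\top y$ for every $y\in F(\omega)$.

Put $\epsilon=2m/r\le1$ and $G=(1-\epsilon)\Gamma w^*+\epsilon T+rB$. Support functions add under Minkowski sums, so
$$D^G\ge\frac{\epsilon V}s+\frac{rs}2+\frac{rs}2\ge2\sqrt{mV}+ms .$$
Thus $G$ has margin $m$. Every point of $(1-\epsilon)w^*+\epsilon S_{v_0}$ lies in $S\cap\frac12B$ and is within $\epsilon$ of $w^*$. Hence $G\subseteq\Gamma S_v+rB$ for $v=\mathrm{UB}-L\epsilon$. This gives $v^\circ\ge\mathrm{UB}-2Lm/r$.

**Part (b).** Let $\lambda=\min\{\sqrt{m/V},1/s\}$, with $\lambda=0$ if $V=0$. Multiply the law of the scenario underlying $X_i$ by the nonnegative density $1-\lambda(X_i-\mathbb EX_i)$. The resulting product measure $\tilde P$ is absolutely continuous with respect to the original one. For every target $T$,
$$\tilde{\mathbb E}Z^T=D^T-\lambda V. \tag{15}$$

Say that $\omega$ has type $a$ if $F(\omega)=F_a$. Let $n^0_a,n^1_a,n^2_a$ be the expected numbers of scenarios of type $a$ in the common part and in the two branches. Let $\tilde n$ denote these counts under $\tilde P$. By Cauchy–Schwarz,
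$$\|\tilde n-n\|_1\le\lambda\sum_i\sqrt{\operatorname{Var}X_i}\le\lambda\sqrt{2\Gamma V}\le\sqrt{2m\Gamma}.$$

Consider the system
$$y^j_a\in n^j_aF_a\quad(j=0,1,2;\ a\le A),\qquad\sum_a(y^0_a+y^j_a)\in\Gamma S\quad(j=1,2).$$
It consists of linear inequalities whose matrix depends only on $S,F_1,\ldots,F_A$. The counts and $\Gamma$ enter only the right-hand side, and they do so linearly.

For the counts $n$, the fluid optimum gives a solution in which both totals equal $\Gamma w^*$. For the counts $\tilde n$, the system is also feasible. To see this, run the policy of Assumption 2 on both branches and take expectations under $\tilde P$.

Hoffman's bound now gives a solution for $\tilde n$ whose two totals are within $H\sqrt{m\Gamma}$ of $\Gamma w^*$. Here $H$ depends only on $S,F_1,\ldots,F_A$. Both totals have norm at most $\Gamma/2$, so they lie in $T=\Gamma S_v$, where $v=\mathrm{UB}-LH\sqrt{m/\Gamma}$.

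Applying the argument of (8) to this solution gives $\tilde{\mathbb E}Z^T\ge0$. By (15),
$$D^T\ge\lambda V\ge\sqrt{mV}-ms .$$
The set $T$ does not depend on $t,\alpha,\beta$. Hence $T+2mB$ has margin $m$, and $v^\circ\ge v$.

**Part (c).** Let $\Gamma=2n$ and $q=(32r)^2\le n$. The first $q$ periods have forced outcomes $(0,\zeta_\gamma/4)$, where the $\zeta_\gamma$ are fair coins with total $Y$. The next $n-q$ outcomes are zero. In each of the last $n$ periods, the DM chooses between $0$ and $(1/4,-q/(4n))$. Let $X$ count the nonzero choices.

Take $S=\{w:w_2\ge0\}$ and $\phi(w)=w_1$. The choice $X=0$ is always feasible, and $\mathrm{UB}=1/16$.

By Berry–Esseen, $Y\le q/2-\sqrt q/4$ with probability at least $0.3-1/16>1/5$. On this event, $\mathrm{Reg}_2\le r/\Gamma$ implies
$$\frac{Xq}n\le Y+4r\le\frac q2-\frac{\sqrt q}8 .$$
Therefore $\mathrm{Reg}_1=\frac1{16}-\frac X{8n}\ge\frac1{64\sqrt q}=\frac1{2048r}$. ■
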